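# The Triangle-free 2-factor Polytope: Universal Facets and a Quadratic Lower Bound on Chvátal Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 2-factor is triangle-free if none of its cycles has length 3. One can optimize over triangle-free 2-factors in polynomial time, but no explicit linear description of their convex hull in the edge variables is known. We show that no description resembling Edmonds' theorem for ordinary 2-factors exists. Every pointed rational cone is linearly isomorphic to a normal cone of the triangle-free simple 2-matching polytope of a graph of maximum degree 4. Every list of positive integers occurs among the coefficients of a facet of the triangle-free 2-factor polytope of $K_n$, with $n$ linear in the binary length of the list. Finally, there is a constant $\alpha>0$ such that, for large $n$, at least $\alpha n^2$ rounds of Chvátal–Gomory cuts are needed to reach this polytope, even starting from all valid inequalities with integer coefficients of absolute value at most $2^{\alpha n}$. The same proof gives a quadratic lower bound on the Chvátal rank of the subtour relaxation of the travelling salesman problem.

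**Keywords:** combinatorial optimization; matchings; polyhedra; cutting planes

## 1 Introduction

Let $G=(V,E)$ be a finite simple graph. A *simple 2-matching* is a set of edges that meets each node at most twice, and a *2-factor* is one that meets each node exactly twice. Such a set is *$k$-restricted* if all of its cycles have more than $k$ edges. Following Hartvigsen [13], we say *tri-free* for 3-restricted. We study two families of polytopes:

- $M(G)$ is the convex hull of the incidence vectors of the tri-free simple 2-matchings of $G$.
- $F_k(G)$ is the convex hull of the incidence vectors of the $k$-restricted 2-factors of $G$.

Thus $F_2(K_n)$ is the 2-factor polytope and $F_{n-1}(K_n)$ is the travelling salesman polytope.

The theory of 2-factors rests on an algorithm, a min-max theorem, and a polyhedral description. The description, due to Edmonds [9], uses only the coefficients $0$ and $\pm1$. It is obtained from the obvious constraints by one round of Chvátal–Gomory cuts.

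For tri-free 2-factors, Hartvigsen [13] gave a polynomial-time algorithm and a min-max theorem, and a polynomial-time algorithm for the weighted problem has recently appeared [21]. A polyhedral description is still missing. The min-max theorem rests on *tri-blossom clusters*, a combinatorial generalization of Edmonds' blossoms. It is natural to hope that a further generalization of the same kind describes the polytope.

In this paper we show that this hope fails, in three ways.

1. *The polytope is locally arbitrary.* Every cone $\{y\ge 0: Ay=0\}$, with $A$ integral, is a normal cone of $M(G)$ up to a linear isomorphism. Here $G$ has maximum degree 4 and size linear in the binary size of $A$. The same holds for 2-factors in a graph of unbounded degree, modulo the degree equations (Theorem 1).
2. *Its facets have arbitrary coefficients.* Any positive integers of total binary length $L$ occur together in a facet of $F_3(K_n)$ with $n=O(L)$. In particular, coefficients of size $2^{\Omega(n)}$ are unavoidable (Theorem 2).
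3. *Its facets cannot be derived quickly from simple inequalities.* For some $\alpha>0$ and all large $n$, the valid inequalities with integer coefficients bounded by $2^{\alpha n}$ define a relaxation of Chvátal rank at least $\alpha n^2$ (Theorem 3).

Thus forbidding triangles raises the Chvátal rank from 1 to $\Omega(n^2)$. For simple 2-matchings this already happens in maximum degree 4, where the bound is optimal up to a factor $O(\log n)$. Our results for 2-factors hold for every $k$ with $3\le k\le n-1$.

These results are negative. We do not obtain a complete description of $F_3(K_n)$, and we do not determine the exact order of the Chvátal rank.

### 1.1 Related work

Complete descriptions are known for several relatives of our polytopes. Cornuéjols and Pulleyblank [5] treated the version in which an edge may be used twice. There, nonnegativity, degree constraints, and triangle constraints suffice. Hartvigsen and Li [14] described $M(G)$ and $F_3(G)$ for graphs of maximum degree 3, with coefficients of absolute value at most 2. Hence the degree bound 4 in our theorems is best possible. Kobayashi [16] gave an extended formulation for the case in which the forbidden triangles are edge-disjoint. The triangles in our graphs of maximum degree 4 are edge-disjoint.

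For complete graphs, the closest work is that of Cunningham and Wang [7]; see also [6]. They studied the bipartition inequalities of Boyd and Cunningham [2], which generalize the clique tree inequalities [12], and determined which of them induce facets of $F_3(K_n)$. Our inequalities are weighted versions of bipartition inequalities whose teeth have at most three nodes. Handles with unequal weights also occur in the star inequalities of Fleischmann [11].

The algorithm in [21] implies that separation over $M(G)$ and $F_3(G)$ takes polynomial time. (An announcement of the weighted result, by Mömke, is reported in [17].) This distinguishes our theorems from universality results for NP-hard problems, such as that of Billera and Sarangarajan [1]. Our encoding of linear equations by repeated additions is standard; see [15, 8, 18].

The Chvátal rank was introduced in [3]. Chvátal, Cook, and Hartmann [4] proved a linear lower bound for the subtour relaxation, and we know of no better published bound. Eisenbrand and Schulz [10] proved that every polytope in $[0,1]^d$ has rank $O(d^2\log d)$. Rothvoß and Sanità [19] constructed relaxations of knapsack polytopes with rank $\Omega(d^2)$. Their idea is to use a normal vector that has no good approximation by short integer vectors. We use the same idea, and Proposition 7 is a version of their argument. What is new here is that such vectors arise in a tractable matching problem with 0/1 constraints.

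### 1.2 Overview of the paper

A tri-blossom cluster consists of *centers* joined by *petals*. We give each center its own weight and allow a triangular petal to meet three centers. If these centers have weights $y_1,y_2,y_3$, then the coefficient of the petal is

$$\max\{y_1,\;y_2,\;y_3,\;(y_1+y_2+y_3)/2\}.$$

Two terms of this maximum agree when $y_3=y_1+y_2$, and then the inequality has additional tight solutions. Any other valid inequality that is tight at all these solutions must obey the same equation. In this sense a triangle performs an addition. A triangle that meets only two centers forces their weights to be equal. These two operations express every homogeneous rational linear system.

For the Chvátal rank we need a quantitative form of this fact. We construct a point $x^\circ$ such that the slack of any valid inequality at $x^\circ$ is at least a constant times its total error in the additions. We then choose $O(m)$ additions that compute a number with a prescribed $m$-bit binary expansion. For most expansions, an integer vector with entries of moderate size cannot have small error. It follows that a round of cuts reduces the distance from $x^\circ$ to a certain infeasible point by only a fraction $O(1/m)$. This remains true while the distance is halved $\Omega(m)$ times.

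### 1.3 Organization of the paper

Section 2 states the universality theorem and its consequences. Section 3 introduces weighted tri-blossom clusters and their inequality. Section 4 states the theorem on Chvátal rank. Section 5 constructs the graphs and solutions that we need, and Section 6 contains the remaining proofs.

## 2 A universality theorem

In this section we state our results on normal cones and facets. They are proved in Section 6. We use standard facts about polyhedra from [20].

For a polytope $P$ and a point $z\in P$, the *normal cone* of $P$ at $z$ is

$$N(P,z)=\{c: c\cdot x\le c\cdot z\text{ for all }x\in P\}.$$

Let $A$ be an integer matrix with $d$ columns. Its *size* is $d+\sum(1+\lfloor\log_2|a|\rfloor)$, where the sum is over the nonzero entries $a$. Put $K(A)=\{y\in\mathbb R^d: y\ge0,\ Ay=0\}$. Every pointed rational polyhedral cone is linearly isomorphic to a cone of this form.

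For $n>|V|$, let $G^n$ be obtained from $G$ by adding a set $R$ of $n-|V|$ nodes, each adjacent to all other nodes. We regard $G\subseteq G^n\subseteq K_n$ and extend vectors on a subgraph by zeros. A vector $f$ on the edges is *node-induced* if $f(uv)=\pi_u+\pi_v$ for some real numbers $\pi_v$. Such a vector has the same value on all 2-factors.

**Theorem 1.** *Let $A$ be an integer matrix of size $L$ with $d$ columns. In time $O(L)$ one can construct a graph $G=(V,E)$ with $O(L)$ nodes and maximum degree 4, edges $e_1,\dots,e_d$, and a point $x^\circ\in M(G)$ with the following properties.*

1. *The map $c\mapsto(c(e_1),\dots,c(e_d))$ is a bijection from $N(M(G),x^\circ)$ onto $K(A)$.*
2. *Let $n\ge 9|V|$ and $3\le k\le n-1$. Then $F_k(G^n)$ has a point whose normal cone is the sum of $N(M(G),x^\circ)$ and the space of node-induced vectors.*

**Theorem 2.** *Let $a_1,\dots,a_d$ be positive integers of total binary length $L$. There is a graph $G=(V,E)$ with $O(L)$ nodes and maximum degree 4 with the following properties.*

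1. *Some facet of $M(G)$ has an integral normal vector $c$ whose entries include $1,a_1,\dots,a_d$.*
2. *Let $n\ge9|V|$ and $3\le k\le n-1$. Some facet of $F_k(K_n)$ has a normal vector that agrees with $c$ on $E$ and vanishes on all edges meeting $R$. Every integral inequality that induces this facet has a coefficient of absolute value at least $\frac14\max_i a_i$.*

**Observation:** Let $g\in\mathbb Q^d$, and let $\chi_e$ denote the unit vector of an edge $e$. By Theorem 1 and Farkas' lemma, the system $A^{\mathsf T}w\le g$ has a solution if and only if

$$x^\circ-\varepsilon\sum_i g_i\chi_{e_i}\in M(G)\quad\text{for all small }\varepsilon>0.$$

Hence linear programming feasibility reduces in linear time to deciding whether a direction is feasible at a point of $M(G)$.

## 3 Weighted tri-blossom clusters

In this section we introduce the inequalities that make up the normal cones in Theorem 1. For $C\subseteq V$, let $\gamma(C)$ be the set of edges with both ends in $C$.

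A *weighted tri-blossom cluster* in $G$ consists of centers and petals with the following properties.

**W1:** The centers are pairwise disjoint sets of nodes. Each center $C$ has a weight $y_C\ge0$.

**W2:** The petals are pairwise node-disjoint subgraphs. Each is an edge or a triangle.

**W3:** A petal has at most one node in each center. A petal that is an edge has exactly one node in the union of the centers.

**W4:** Each center $C$ meets an odd number $t_C$ of petals.

**Definition:** Put $y(v)=y_C$ if $v$ lies in a center $C$, and $y(v)=0$ otherwise. For a petal $X$, put

$$\beta_X=\max\Big\{\max_{v\in V(X)}y(v),\ \tfrac12\sum_{v\in V(X)}y(v)\Big\}.$$

**Proposition 1.** *Every $x\in M(G)$ satisfies*

$$\sum_C y_C\,x(\gamma(C))+\sum_X\beta_X\,x(E(X))\ \le\ \sum_C y_C\Big(|C|-\frac{t_C+1}2\Big)+\sum_X\beta_X\big(|V(X)|-1\big).\tag{1}$$

*Proof.* Let $S$ be a tri-free simple 2-matching. Call a node of a petal $X$ *bare* if it meets no edge of $S\cap E(X)$. Let $b_C$ be the number of bare nodes in a center $C$. Counting degrees in $C$ gives

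$$2|S\cap\gamma(C)|+t_C-b_C\le2|C|.$$

So the odd number $2|S\cap\gamma(C)|+t_C-2b_C$ is at most $2|C|-1$. That is,

$$|S\cap\gamma(C)|-b_C\le|C|-\frac{t_C+1}{2}.\tag{2}$$

Every petal $X$ satisfies

$$\beta_X|S\cap E(X)|+\sum_{v\in V(X)\text{ bare}}y(v)\le\beta_X\big(|V(X)|-1\big).\tag{3}$$

For an edge, (3) holds with equality. For a triangle, $S$ contains two, one, or none of its edges. These cases leave no node, one node, or three nodes bare, and (3) follows from the definition of $\beta_X$.

Multiply (2) by $y_C$, sum over the centers, and add all inequalities (3). The terms for bare nodes cancel, and (1) results. □

**Example:** Suppose all weights are 1. A triangle meeting one or two centers then has coefficient 1, as in [13]. A triangle meeting three centers has coefficient $3/2$, as in a bipartition inequality. If instead the three centers have weights $2,3,5$, then the triangle has coefficient 5.

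## 4 A theorem on Chvátal rank

In this section we state our lower bound for cutting planes. The *Chvátal closure* of a rational polytope $P$ is

$$P'=\Big\{x: c\cdot x\le\big\lfloor\max_{z\in P}c\cdot z\big\rfloor\text{ for all integral }c\Big\}.$$

Let $P^{(t)}$ be the result of taking the closure $t$ times. The *Chvátal rank* of $P$ is the least $t$ for which $P^{(t)}$ is the convex hull of the integer points of $P$.

For a 0/1 polytope $Y$ and $B\ge1$, let

$$Y[B]=\Big\{x: c\cdot x\le\max_{z\in Y}c\cdot z\text{ for all integral }c\text{ with }\|c\|_\infty\le B\Big\}.$$

This is the strongest relaxation of $Y$ with integer coefficients bounded by $B$. Its integer points are the vertices of $Y$. The operations $Y\mapsto Y[B]$ and $P\mapsto P'$ both preserve inclusion.

**Theorem 3.** *There is a constant $\alpha>0$ such that the following hold for all sufficiently large $n$, with $B=2^{\alpha n}$.*

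1. *There is a graph $G$ with $n$ nodes and maximum degree 4 for which $M(G)[B]$ has Chvátal rank at least $\alpha n^2$.*
2. *For every $k$ with $3\le k\le n-1$, the polytope $F_k(K_n)[B]$ has Chvátal rank at least $\alpha n^2$. Indeed, after $\lfloor\alpha n^2\rfloor$ closures it still contains a point outside $F_3(K_n)$.*

**Note:** The lower bound passes to every weaker relaxation with the same integer points. In particular, it holds for the relaxations given by $0\le x\le 1$, the degree constraints, and $x(T)\le2$ for all triangles $T$. Taking $k=n-1$, it holds for the subtour relaxation. In part 1 the dimension is at most $2n$, so the rank is $O(n^2\log n)$ by [10].

## 5 Structures for the proofs

In this section we turn a linear system into a graph and define the point $x^\circ$. A *linear forest* is a simple 2-matching with no cycle. A *tour* is the edge set of a Hamilton cycle.

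### 5.1 Addition systems

An *addition system* $\Sigma$ consists of finitely many variables and finitely many equations of the form $y_k=y_i+y_j$. The three variables in an equation need not be distinct.

**Observation 1:** Let $A$ have size $L$ and $d$ columns. There is an addition system with $O(L)$ variables and equations whose nonnegative solutions correspond bijectively to $K(A)$, by restriction to the first $d$ variables. Each further variable is a nonnegative integer combination of the first $d$.

To see this, introduce a variable $o$ with the equation $o=o+o$, so that $o=0$. For each nonzero entry $a$ in column $j$, compute $|a|y_j$ by doubling and adding. In each row, sum the terms with positive entries to a variable $s$ and those with negative entries to a variable $s'$, using $o$ for an empty sum. Then add the equation $s=s'+o$.

### 5.2 The graph of a system

We construct a graph $G=G(\Sigma)$ as follows.

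**G1:** A variable that occurs $h$ times in the equations has a *chain* of centers $C_0,C_1,\dots,C_{4h}$. Each center is a triangle on three new nodes, called *left*, *right*, and *top*.

**G2:** Consecutive centers of a chain are joined by a *link*. This is a triangle on the right node of the first center, the left node of the second, and a new node called its *tip*.

**G3:** The $h$ occurrences of the variable are assigned, in order, to $C_4,C_8,\dots,C_{4h}$. Each equation has an *adder*. This is a triangle on the top nodes of its three centers. Two of these are *summand nodes* and the third is the *sum node*.

**G4:** Each center node not yet in a link or an adder receives a *pendant* edge to a new node.

The links, adders, and pendant edges are the petals. A center is *plain* if it meets no adder. The graph has maximum degree 4 and size linear in that of $\Sigma$. Its only triangles are the centers, links, and adders.

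Fix an edge $e_C$ in each center $C$. For the $i$th variable, let $e_i$ be the fixed edge in the first center of its chain.

**Definition:** Let $y$ be a nonnegative solution of $\Sigma$. Give each center the value of its variable as its weight. This is a weighted tri-blossom cluster with $t_C=3$ for all $C$. Let $c^y$ be the coefficient vector of its inequality (1).

Thus $c^y$ equals $y_i$ on the centers, links, and pendant edges of the $i$th chain. It equals $y_k$ on the adder of an equation $y_k=y_i+y_j$.

### 5.3 Local solutions

A *state* of a petal is one of the following subsets of its edges.

- For a pendant edge: the edge, or the empty set.
- For a link: any two edges, or one edge incident with the tip.
- For an adder: any two edges, the edge between the summand nodes, or the empty set.

A center node is *special* if it has degree 0 or 2 in the state of its petal. Suppose a center has at most one special node. A *filling* of the center is defined as follows.

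- If there is no special node, it is any one edge of the center.
- If the special node has degree 2, it is the opposite edge.
- If the special node has degree 0, it is the two edges at that node.

In every case, all three nodes have total degree at most 2.

**Definition:** The *zone* of a petal $X$ is the set of centers that it meets. A *local solution* at $X$ is the union of a state of $X$ and a filling of each center in its zone. Here the center nodes outside $X$ are treated as not special. Let $\mathcal A_X$ be the set of local solutions at $X$.

There are 4 local solutions at a pendant edge, 21 at a link, and 37 at an adder.

**Observation 2:** For each center $C$ in the zone of $X$, some state of $X$ leaves $C$ without a special node. Hence there are three members of $\mathcal A_X$ that differ only in which single edge of $C$ they contain.

### 5.4 Test solutions

Call two distinct petals *close* if some petal meets a center in each of their zones. A zone meets at most 7 petals, and these meet at most 21 centers. Hence a petal is close to at most 63 others. By greedy coloring, partition the petals into 64 classes, possibly empty, with no two close petals in one class. The zones of the petals in a class are pairwise disjoint.

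For each class $\mathcal X$, fix a *background* as follows. In this list, "zone" means the zone of a member of $\mathcal X$.

**B1:** Each pendant edge not in $\mathcal X$ is included.

**B2:** Each link not in $\mathcal X$ contributes the two edges at its tip.

**B3:** Each adder not in $\mathcal X$ contributes two edges whose common node lies in a center outside all zones.

**B4:** Each center outside all zones contributes a filling. If the center is plain, this is the edge from its right node to its top node.

The choice in B3 is possible. The adder meets at most one zone. That zone belongs to a link or a pendant edge, so it has at most two centers. The fillings in B4 exist because each center meets at most one adder. Note also that B1–B3 create no special node in a zone.

**Definition:** A *test solution* is the union of the background of a class $\mathcal X$ and one member of $\mathcal A_X$ for each $X\in\mathcal X$. A *random test solution* is obtained by choosing the class uniformly, and then choosing the local solutions uniformly and independently. Let $x^\circ$ be its expected incidence vector, and put

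$$p=\frac1{64\cdot37}.$$

The point $x^\circ$ has bounded denominators and can be computed in linear time.

### 5.5 Extending to tours

Let $n\ge9|V|$, so that the set $R$ of new nodes in $G^n$ has size $N\ge8|V|$.

Let $S$ be a linear forest of $G$. Regard its isolated nodes as paths. Arrange its paths in a cycle and distribute $N$ empty positions among the gaps between them, with at least 8 in each gap. Fill these positions with the nodes of $R$ in uniformly random order. We call the resulting tour of $G^n$ the *random extension* of $S$.

Define an affine map $\iota:\mathbb R^E\to\mathbb R^{E(G^n)}$ as follows, where $\delta(v)$ is the set of edges of $G$ at $v$.

- On $E$, the vector $\iota(x)$ agrees with $x$.
- On an edge $vr$ with $v\in V$ and $r\in R$, it equals $(2-x(\delta(v)))/N$.
- On the edges within $R$, it has the common value that gives each node of $R$ degree 2.

By symmetry, $\iota$ maps the incidence vector of $S$ to the expected incidence vector of its random extension.

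## 6 Proofs

In this section we first show that $x^\circ$ detects errors in the additions, and deduce Theorems 1 and 2. We then construct the addition system needed for Theorem 3. Throughout, $G=G(\Sigma)$.

**Proposition 2.**

1. *Every test solution is a linear forest.*
2. *If $y$ is a nonnegative solution of $\Sigma$, then $c^y\in N(M(G),x^\circ)$.*
3. *Each node has degree at most 1 in the random test solution with probability at least $p$.*

*Proof.* Let $S$ be a test solution for the class $\mathcal X$. By construction, $S$ is a simple 2-matching with at most two edges in each center and each petal.

Call a plain center *blocking* if it lies outside the zones of $\mathcal X$. Its only edge in $S$ lies on no cycle of $S$, since the only other edge of $S$ at its top node is pendant.

Among any three consecutive plain centers of a chain, one is blocking. Indeed, two consecutive centers that both lie in zones must lie in the same zone, because a link meets both. But a zone containing a plain center has at most two centers.

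Now consider the incidence graph between the petals and the non-blocking centers. Without the adders it is a forest, and each of its trees has at most one edge to an adder. So the whole incidence graph is a forest. A cycle of $S$ cannot lie within one center or petal, so it would give a nonempty closed trail in this forest. This proves part 1.

For part 2, a filling has one edge if its center has no bare node, and two edges if it has one bare node. Thus (2) is tight. Inequality (3) is tight for pendant edges and for states with two edges. In a one-edge state of a link or an adder $X$, the bare node has weight $\beta_X$. In the empty state of an adder, the bare nodes have total weight $y_i+y_j+y_k=2\beta_X$. So (1) is tight at every test solution, and hence at $x^\circ$.

For part 3, each local solution is chosen with probability at least $p$. By Observation 2, some local solution leaves a given center node with degree 1. The tip of a link has degree 1 in a one-edge state. The outer end of a pendant edge always has degree at most 1. □

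For $c\in\mathbb R^E$ and a petal $X$, define

$$\Delta(c)=\max\{c(S):S\text{ is a linear forest of }G\}-c\cdot x^\circ,$$

$$\rho_X=\max\{c(S'):S'\subseteq S\in\mathcal A_X\}-\min\{c(S):S\in\mathcal A_X\}.$$

Both are nonnegative. Put $y_C=c(e_C)$, and write $y_a=y_C$ for a node $a$ of $C$. These numbers need not solve $\Sigma$. The next proposition bounds their errors.

**Proposition 3.** *For every $c\in\mathbb R^E$ we have $\sum_X\rho_X\le\Delta(c)/p$. Moreover:*

1. *If $C$ is in the zone of $X$, then $y_C\ge-\rho_X$.*
2. *If $X$ is a link with center nodes $a,b$, then $|y_a-y_b|\le26\rho_X$.*
3. *If $X$ is an adder with summand nodes $a,b$ and sum node $s$, then $|y_a+y_b-y_s|\le39\rho_X$.*
4. *If $\Delta(c)=0$, then $c=c^y$ for a nonnegative solution $y$ of $\Sigma$.*

*Proof.* Fix a class $\mathcal X$. For each $X\in\mathcal X$, take a set $S'$ attaining the maximum in the definition of $\rho_X$. Since $|\mathcal A_X|\le37$, its value exceeds the mean value over $\mathcal A_X$ by at least $\rho_X/37$. These sets and the background are pairwise disjoint. Their union is contained in a test solution, so it is a linear forest. Averaging over the 64 classes gives $\Delta(c)\ge p\sum_X\rho_X$.

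Now fix $X$ and write $\rho=\rho_X$. Let $C$ be in its zone. By Observation 2, some local solution contains $e_C$. Deleting this edge proves part 1. The same observation gives

$$|c(e)-y_C|\le\rho\quad\text{for every edge }e\text{ of }C.\tag{4}$$

For a state $T$ of $X$, put

$$\varphi(T)=c(T)+\sum\{y_a: a\text{ is a center node of }X\text{ that meets no edge of }T\}.$$

A local solution has at most six center edges. By (4), the value of a local solution with state $T$ is within $6\rho$ of $\varphi(T)+\sum_C y_C$, where the sum is over the zone. Hence the values of $\varphi$ on any two states differ by at most $13\rho$. We draw four conclusions.

(a) If $X$ is a pendant edge $e$ at a center node $a$, then $|c(e)-y_a|\le13\rho$.

(b) If $X$ is a triangle, then comparing its two-edge states shows that any two of its coefficients differ by at most $13\rho$.

(c) Let $X$ be a link with center nodes $a,b$ and tip $t$. Comparing $\{at\}$ with $\{at,ab\}$ gives $|y_b-c(ab)|\le13\rho$. By symmetry, $|y_a-c(ab)|\le13\rho$. This proves part 2.

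(d) Let $X$ be an adder. Comparing $\{ab\}$ with $\{ab,as\}$ gives $|y_s-c(as)|\le13\rho$. Comparing $\emptyset$ with $\{ab\}$ gives $|y_a+y_b-c(ab)|\le13\rho$. Together with (b), this proves part 3.

Finally, suppose $\Delta(c)=0$. Then every $\rho_X$ is zero. By parts 1–3, the numbers $y_C$ are constant on each chain and form a nonnegative solution $y$ of $\Sigma$. By (4) and (a)–(d), we have $c=c^y$. □

We next pass from $G$ to $G^n$, where $n\ge9|V|$. Put $x^+=\iota(x^\circ)$. By Proposition 2 and Section 5.5, this point is a convex combination of tours. For $f\in\mathbb R^{E(G^n)}$, define

$$\Delta^+(f)=\max\{f(H):H\text{ is a tour of }G^n\}-f\cdot x^+.$$

We can subtract a node-induced vector from $f$ to obtain a vector $\bar f$ such that

$$\sum_{r\in R\setminus\{v\}}\bar f(vr)=0\quad\text{for every }v\in V\cup R.\tag{5}$$

To do so, first choose the potentials on $R$. They must solve a system with the nonsingular matrix $(N-2)I+J$, where $J$ is the all-ones matrix. Then choose the potential of each node of $V$.

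Let $\bar c$ be the restriction of $\bar f$ to $E$. Then $\Delta^+(\bar f)=\Delta^+(f)$, and (5) gives $\bar f\cdot\iota(x)=\bar c\cdot x$ for all $x$.

**Proposition 4.** *For every $f\in\mathbb R^{E(G^n)}$:*

1. *$\Delta(\bar c)\le\Delta^+(f)$.*
2. *If $\Delta^+(f)=0$, then $\bar f$ vanishes on all edges meeting $R$.*
3. *If $f$ is integral, then some integral $c\in\mathbb Z^E$ satisfies $\|c-\bar c\|_1\le16\Delta^+(f)/p$.*

*Proof.* The random extension of a linear forest $S$ has expected $\bar f$-value $\bar c(S)$. This proves part 1.

For $v\in V$, let $\mu_v$ be the mean of $|\bar f(vr)|$ over $r\in R$. Let $\mu$ be the mean of $|\bar f|$ over the edges within $R$.

**Claim 1.** $\sum_{v\in V}(\mu_v+\mu)\le4\Delta^+(f)/p$.

Consider the random extension of $S$. In a gap with $g\ge8$ positions, consider three *swaps*: exchanging the nodes in positions 1 and 2, in positions 4 and 5, and in positions $g-1$ and $g$. Any set of these swaps, over all gaps, produces another tour. The changes in value add, because each swap has unswapped nodes on both sides.

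A swap at the end of a gap replaces a subpath $v,r,r',r''$ by $v,r',r,r''$. The change in value is

$$\bar f(vr')+\bar f(rr'')-\bar f(vr)-\bar f(r'r'').$$

By (5), its expectation given $r$ is $-\big(1+\frac1{N-1}\big)\bar f(vr)$. So its expected absolute value is at least $\mu_v$.

A middle swap replaces $r_1,r_2,r_3,r_4$ by $r_1,r_3,r_2,r_4$. By (5), the expectation of the change given $r_1$ and $r_2$ is

$$-\Big(1+\frac2{N-2}+\binom{N-2}{2}^{-1}\Big)\bar f(r_1r_2).$$

So its expected absolute value is at least $\mu$.

Each change has mean zero, so its expected positive part is half its expected absolute value. Perform exactly the swaps with positive change. Let $D$ be the set of nodes with degree at most 1 in $S$. Every node of $D$ is next to a gap, and there are at least $|D|/2$ gaps. Hence some tour has $\bar f$-value at least

$$\bar c(S)+\frac14\sum_{v\in D}(\mu_v+\mu).$$

Average over the random test solution $S$ and use part 3 of Proposition 2. This proves the claim, and part 2 follows.

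For part 3, orient the edges of $G$ arbitrarily, and choose distinct $r,r'\in R$ uniformly at random. For an edge $uv$ of $G$, put

$$c(uv)=f(uv)-f(ur)-f(vr')+f(rr').\tag{6}$$

This is an integer, and it is unchanged when $f$ is replaced by $\bar f$. Since $G$ has maximum degree 4, the expected value of $\|c-\bar c\|_1$ is at most

$$\sum_{uv\in E}(\mu_u+\mu_v+\mu)\le4\sum_{v\in V}(\mu_v+\mu).$$

Part 3 now follows from the claim. □

*Proof of Theorem 1.* Take the system $\Sigma$ of Observation 1, and let $G=G(\Sigma)$. Linear forests are tri-free, so $x^\circ\in M(G)$, and every $c\in N(M(G),x^\circ)$ has $\Delta(c)=0$. By Propositions 2 and 3,

$$N(M(G),x^\circ)=\{c^y:y\text{ is a nonnegative solution of }\Sigma\}.$$

Since $c^y(e_i)=y_i$, part 1 follows.

For part 2, tours are $k$-restricted, so $x^+\in F_k(G^n)$. Let $f$ lie in the normal cone at $x^+$. Then $\Delta^+(f)=0$, and Propositions 4 and 3 give $\bar f=c^y$ for some nonnegative solution $y$. Conversely, a $k$-restricted 2-factor meets $E$ in a tri-free simple 2-matching. So every $c^y$ lies in the normal cone at $x^+$, as does every node-induced vector. □

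*Proof of Theorem 2.* Apply Theorem 1 to the equations $y_i=a_iy_0$, for $i=1,\dots,d$. The normal cone of $M(G)$ at $x^\circ$ is the ray spanned by $c=c^y$, where $y_0=1$. This vector is integral by Observation 1. Since $M(G)$ is full-dimensional, $c$ is the normal of a facet.

The vector $c$ is not node-induced on $G^n$, since it is nonzero and vanishes on all edges meeting $R$. Hence $c$ lies in $N(F_k(G^n),x^+)$ and $-c$ does not. So $x^+$ lies in a proper face of $F_k(G^n)$, which is itself a face of $F_k(K_n)$. It follows that some facet of $F_k(K_n)$ contains $x^+$ but does not contain $F_k(G^n)$.

Let $f$ be the coefficient vector of any inequality inducing this facet. Its restriction to $G^n$ lies in the normal cone at $x^+$ and is not node-induced. So it equals $\lambda c$ plus a node-induced vector, with $\lambda>0$. Subtracting the node-induced vector and dividing by $\lambda$ gives the required normal vector.

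If $f$ is integral, the right side of (6) is an integer equal to $\lambda c(uv)$. An edge with $c(uv)=1$ shows that $\lambda\ge1$. An edge with $c(uv)=a_i$ then shows that $4\|f\|_\infty\ge a_i$. □

We now turn to Theorem 3. For a string $\sigma\in\{0,1\}^m$, let $\Sigma_\sigma$ have variables $s,u_0,\dots,u_m,v_0,\dots,v_m$ and the following equations, in this order:

- $s=u_i+v_i$, for $i=0,\dots,m$;
- $u_i=u_{i-1}+u_{i-1}$ if $\sigma_i=0$, and $v_i=v_{i-1}+v_{i-1}$ if $\sigma_i=1$, for $i=1,\dots,m$.

The graph $G(\Sigma_\sigma)$ has $O(m)$ nodes. Let $e^*$ be the fixed edge in the first center of the chain of $s$.

**Observation 3:** The system $\Sigma_\sigma$ has a nonnegative solution with $s=1$. Start from $u_m=v_m=1/2$ and work backwards. At each step, halve the variable indicated by $\sigma_i$ and give the other one the complementary value.

**Proposition 5.** *There is a constant $\lambda_1\in(0,1]$ such that, for all large $m$, some $\sigma\in\{0,1\}^m$ has the following property. In $G(\Sigma_\sigma)$, every integral $c$ with $0<c(e^*)\le2^{m/4}$ satisfies*

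$$\Delta(c)\ge\lambda_1\min\{m,\,c(e^*)\}.$$

*Proof.* Fix $\sigma$ and such a vector $c$, and put $q=c(e^*)$. Consider the adder of the equation $s=u_i+v_i$. In this proof, $s_i,u_i,v_i$ denote the integers $y_C$ at its three centers. With $s_{-1}=q$, define the errors

$$\zeta_i=s_i-s_{i-1},\qquad\kappa_i=s_i-u_i-v_i\qquad(0\le i\le m).$$

For $1\le i\le m$, put $\theta_i=u_i-2u_{i-1}$ if $\sigma_i=0$, and $\theta_i=v_i-2v_{i-1}$ if $\sigma_i=1$. Let $H$ be the sum of all $|\zeta_i|$, $|\kappa_i|$, and $|\theta_i|$, together with the negative parts of all $u_i$ and $v_i$.

We bound $H$ by Proposition 3. The error of an adder contributes to one $\kappa_i$ or one $\theta_i$. The error of a link in the chain of $s$ contributes to one $\zeta_i$. The error of any other link contributes at most once to one $\theta_i$ and at most twice to the next. Each negative part is at most $\rho_X$ for the corresponding adder $X$. Therefore

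$$H\le78\sum_X\rho_X\le78\,\Delta(c)/p.\tag{7}$$

Let $\tau\in(0,1)$ be a small constant, chosen below. Call $\sigma$ *bad* if $H<\min\{\tau m,q\}$ for some such vector $c$. By (7), a string that is not bad satisfies the proposition with $\lambda_1=\tau p/78$. It remains to show that fewer than $2^m$ strings are bad.

Suppose $c$ shows that $\sigma$ is bad. Then every $s_i$ is positive, and $-q<u_0<2q$. *Predict* that $\sigma_i=0$ if $u_{i-1}\le v_{i-1}$, and that $\sigma_i=1$ otherwise.

**Claim 2.** *At most $4H+1$ predictions are wrong.*

Call $i\in\{1,\dots,m\}$ *clean* if $\zeta_i=\theta_i=\kappa_{i-1}=\kappa_i=0$ and $u_i,v_i\ge0$. By integrality, at most $2H$ indices are not clean. At a clean index,

$$(u_i,v_i)=\begin{cases}(2u_{i-1},\ v_{i-1}-u_{i-1})&\text{if }\sigma_i=0,\\ (u_{i-1}-v_{i-1},\ 2v_{i-1})&\text{if }\sigma_i=1.\end{cases}$$

By nonnegativity, the prediction can be wrong only if $u_{i-1}=v_{i-1}$ and $\sigma_i=1$. In that case $u_i=0$.

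If $j$ is clean and $u_{j-1}=0$, then $v_{j-1}=s_{j-1}>0$. This forces $\sigma_j=0$, so the prediction is right and $u_j=0$. Hence each maximal run of clean indices contains at most one wrong prediction. There are at most $2H+1$ such runs, and the claim follows.

We can recover $\sigma$ from $q$, $u_0$, the errors, and the set of wrong predictions. The numbers $s_i$ and $v_0$ follow directly. Given $(u_{i-1},v_{i-1})$, we make the prediction and correct it if necessary, which gives $\sigma_i$. Then $\theta_i$ and $\kappa_i$ give $(u_i,v_i)$.

There are at most $3\cdot2^{m/2}$ possible pairs $(q,u_0)$. The errors and the indicator vector of the wrong predictions together form an integer vector with $4m+2$ entries. Its $\ell_1$-norm is at most $h=\lfloor5\tau m+1\rfloor$. The number of such vectors is at most

$$2^h\binom{4m+2+h}{h}.$$

For a sufficiently small constant $\tau$ and all large $m$, this is at most $2^{m/4}$. So there are at most $3\cdot2^{3m/4}<2^m$ bad strings. □

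From now on, $G=G(\Sigma_\sigma)$ for a string given by Proposition 5. For $n\ge9|V|$, put

$$w^+=\iota(x^\circ+\chi_{e^*})-\iota(x^\circ).$$

This vector has $\ell_1$-norm 1 on $E$, norm 2 on the edges between $V$ and $R$, and norm 1 within $R$. Thus $\|w^+\|_1=4$.

**Proposition 6.** *Let $m$ be large, and put $\lambda=p\lambda_1/34$. Every integral $f$ with $0<f\cdot w^+\le2^{m/5}$ satisfies*

$$\Delta^+(f)\ge\lambda\min\{m,\,f\cdot w^+\}.$$

*Proof.* Put $q=f\cdot w^+=\bar c(e^*)$ and $\eta=16\Delta^+(f)/p$. If $\eta\ge q/2$, then $\Delta^+(f)\ge pq/32$, which suffices.

Otherwise, take the integral vector $c$ from part 3 of Proposition 4. It satisfies $q/2<c(e^*)<3q/2\le2^{m/4}$. By Propositions 5 and 4,

$$\frac{\lambda_1}2\min\{m,q\}\le\Delta(c)\le\Delta(\bar c)+\|c-\bar c\|_1\le\frac{17}{p}\,\Delta^+(f).\qquad\square$$

The last proposition converts these estimates into a bound on the number of closures. It follows the method of Rothvoß and Sanità [19].

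**Proposition 7.** *Fix $\lambda\in(0,1]$, and let $m$ be sufficiently large. Let $Y$ be a 0/1 polytope, let $z\in Y$, and let $\|w\|_1\le4$. Suppose every integral $f$ with $0<f\cdot w\le2^{m/5}$ satisfies*

$$\max_{x\in Y}f\cdot x-f\cdot z\ge\lambda\min\{m,\,f\cdot w\}.\tag{8}$$

*Then, for every integer $t$ with $0\le t\le\lambda m^2/100$, the $t$th closure of $Y[2^{m/20}]$ contains $z+\varepsilon w$ for some $\varepsilon>0$.*

*Proof.* Put $P=Y[2^{m/20}]$ and

$$\varepsilon_t=\lambda\,2^{-m/10}\Big(1-\frac1{\lambda m}\Big)^t.$$

We have $1-\xi\ge4^{-\xi}$ for $0\le\xi\le1/2$. So, for $t$ in the stated range and $m$ large,

$$\varepsilon_t\ge\lambda\,2^{-m/10-m/50}\ge m\,2^{-m/5}.\tag{9}$$

We show by induction that $z+\varepsilon_tw\in P^{(t)}$. For an integral $f$, write $q=f\cdot w$, and let $g\ge0$ be the left side of (8).

For $t=0$, let $\|f\|_\infty\le2^{m/20}$. We need $\varepsilon_0q\le g$, which is clear if $q\le0$. Otherwise $0<q\le4\cdot2^{m/20}\le2^{m/10}$. Then (8) gives $\varepsilon_0q\le\lambda\min\{1,q\}\le g$.

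Now assume the statement for $t$. Let $f$ be any integral vector, and let $\nu$ be its maximum over $P^{(t)}$. Since $P^{(t)}$ contains the integral polytope $Y$, we have $\lfloor\nu\rfloor\ge f\cdot z+g$. If $\varepsilon_tq\le g$, then also $\varepsilon_{t+1}q\le g$, and so $f\cdot(z+\varepsilon_{t+1}w)\le\lfloor\nu\rfloor$.

Suppose instead that $\varepsilon_tq>g$, so that $q>0$. We claim that $\varepsilon_tq\ge\lambda m$. If $q>2^{m/5}$, this follows from (9). Otherwise (8) gives $\varepsilon_tq>\lambda\min\{m,q\}$, and the minimum must be $m$ because $\varepsilon_t<\lambda$. Consequently,

$$f\cdot(z+\varepsilon_{t+1}w)=f\cdot(z+\varepsilon_tw)-\frac{\varepsilon_tq}{\lambda m}\le\nu-1<\lfloor\nu\rfloor.$$

Thus $z+\varepsilon_{t+1}w\in P^{(t+1)}$. □

*Proof of Theorem 3.* Given a large $n$, choose $m=\Theta(n)$ so that the graph $G$ of Proposition 5 has at most $n/9$ nodes. Let $\lambda$ be as in Proposition 6. Choose $\alpha>0$ so that $\alpha n\le m/20$ and $\alpha n^2\le\lambda m^2/100$ for all large $n$. Put $t=\lfloor\alpha n^2\rfloor$.

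Let $y$ be the solution in Observation 3. Then $c^y(e^*)=1$, and the inequality

$$c^y\cdot x\le c^y\cdot x^\circ\tag{10}$$

is valid for both $M(G)$ and $F_3(K_n)$.

For part 1, let $Y\subseteq M(G)$ be the convex hull of the linear forests of $G$. By Proposition 5, we may apply Proposition 7 with $z=x^\circ$ and $w=\chi_{e^*}$. Since $Y[2^{m/20}]\subseteq M(G)[B]$, the $t$th closure of $M(G)[B]$ contains $x^\circ+\varepsilon\chi_{e^*}$ for some $\varepsilon>0$. This point violates (10). Adding isolated nodes brings the order of $G$ to $n$.

For part 2, let $Y\subseteq F_k(K_n)$ be the convex hull of the tours of $G^n$. By Proposition 6, we may apply Proposition 7 with $z=x^+$ and $w=w^+$. So the $t$th closure of $F_k(K_n)[B]$ contains $x^++\varepsilon w^+$ for some $\varepsilon>0$. This point violates (10). It therefore lies outside $F_3(K_n)$, which contains $F_k(K_n)$. □
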